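# Pool-based Active Learning as Noise Cancellation: A Sharp Threshold and the Label Complexity of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Uchida give lower bounds for pool-based active learning (AL) with a fixed learner, a finite pool, and the best data selection strategy for the task. We determine how strong such bounds can be when the learner is least squares in $p$ dimensions. The best strategy sees a label only after querying it and cannot discard it, yet it can make the label noise cancel. When a fixed fraction of a pool of size $k$ is labeled, the optimal error is $\Theta(k^{-1})$ on one side of a critical curve and $\Theta(k^{-2-2/p})$ on the other. A nonasymptotic arcsine law bounds this curve from below. For larger pools and bounded instances, $n$ labels give error $\Theta(n^{-2}k^{-2/p})$, until the error saturates at $e^{-2\gamma n+o(n)}$ for an explicit constant $\gamma$. Thus $(1+o(1))\ln(1/d)/(2\gamma)$ noisy labels are necessary and sufficient for error $d$ once the pool has $d^{-p/2}$ instances. No lower bound that covers all selection strategies can be larger.

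## 1 Introduction

In pool-based AL, a learner is trained on a labeled part of a finite collection of instances. Sugiyama and Uchida (2026b) model this process as noisy lossy compression. They fix the task and the learner, optimize over data selection strategies, and require the error to exceed a level $d$ with probability at most $\epsilon$. Their lower bounds on label complexity and generalization error have a Gaussian second-order term and a remainder $O(\log k/k)$.

These bounds come without an achievability result, so it is not known how much stronger they could be. Linear regression with Gaussian noise is a basic test case. Passive learning has error of order $1/n$, which at a fixed rate already lies inside the remainder. One would expect a refined analysis to give a lower bound of order $1/n$, because the noise of a queried label has mean zero whichever instance is chosen.

We show that this expectation holds only on one side of a sharp threshold. A strategy that is optimal for a fixed task may depend on that task. It can therefore compute the noise accumulated so far and control the direction and variance of the next increment.

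Our first contribution is a set of lower bounds that hold against all such strategies. The main one applies to every pool in every dimension, and it bounds $\epsilon$ by Lévy's arcsine law.

Our second contribution is a construction that determines the optimal error. Under the assumptions of Section 2.2, with $n$ labels from a pool of size $k$, the results are as follows.

| Regime | Optimal error |
|---|---|
| $n/k\to R$, with $\epsilon$ below the critical curve $\epsilon^*(R)$ | $\Theta(k^{-1})$ |
| $n/k\to R$, with $\epsilon$ above the critical curve | $\Theta(k^{-2-2/p})$ |
| $C\epsilon^{-p}n\le k\le e^{(1-\zeta)p\gamma n}$, for fixed $\zeta>0$ | $\Theta(n^{-2}k^{-2/p})$ |
| $k\ge e^{p\gamma n}$ | $e^{-2\gamma n+o(n)}$ |

Rates faster than $1/n$ are known for teachers who inspect all observations before choosing a subset (Ma et al., 2018; Barak-Pelleg and Berend, 2026). To our knowledge, neither such rates nor matching lower bounds were known for least squares when every inspected label must be used.

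## 2 Preliminary

### 2.1 Pool-based AL with a Fixed Learner

We use Definition 4.1 of Sugiyama and Uchida (2026b) with one sample per sampling opportunity ($m=1$). The pool then consists of $k$ i.i.d. pairs $(X_i,Y_i)$.

A *strategy* sees the instances and queries exactly $n\ge1$ distinct labels. Each choice may depend on the instances, earlier labels, private randomness, and the true distribution. All $n$ queried pairs go to the learner. A strategy uses *$r$ rounds* if it submits its queries in $r$ batches and sees labels only between batches. Our samples are real-valued, so we measure the rate $n/k$ in labels instead of bits.

The source stipulates that unselected labels are unobserved, although its selection kernel formally takes the labeled pool as input. Our lower bounds use the stipulation. Our constructions, and hence the limits they place on any lower bound, are valid under either reading.

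### 2.2 Task and Assumptions

Fix $p\ge1$ and $\theta\in\mathbb R^p$. Let $Y=\langle\theta,X\rangle+\xi$, where $\xi\sim N(0,1)$ is independent of $X$. The learner returns a least squares solution $\hat\theta$. We use two assumptions.

**(I)** $\mathbb E|X|^2<\infty$, and $X$ has a bounded density that is bounded away from zero on the unit ball.

**(II)** $X$ is bounded.

Gaussian instances satisfy (I). Uniform instances on $[-1,1]^p$ satisfy both.

A strategy *achieves* $(d,\epsilon)$ if $\mathbb P[|\hat\theta-\theta|^2>d]\le\epsilon$. Let $D(k,n,\epsilon)$ be the infimum of achievable $d$. The *label complexity* $n^*(k,d,\epsilon)$ is the least $n$ for which $(d,\epsilon)$ is achievable.

With the Kullback–Leibler divergence, the distortion of the source is $(\hat\theta-\theta)^\top\Sigma_k(\hat\theta-\theta)$. Here $\Sigma_k=\frac1{2k}\sum_i\mathbb E[XX^\top\mid W_i]$, and the $W_i$ index its sub-distributions. Since $\Sigma_k\to\frac12\mathbb E[XX^\top]\succ0$ in probability, our asymptotic results also hold for that distortion, with different constants and for every choice of $W$.

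## 3 Proposed Approach

### 3.1 Correspondence Between Pool-based AL and Martingale Control

Let $x_t$ and $\xi_t$ be the instance and noise of the $t$-th query. Define

$$Z_t=\sum_{i\le t}x_i\xi_i,\qquad \Lambda_t=\sum_{i\le t}|x_i|^2,\qquad G=\sum_{i\le n}x_ix_i^\top .$$

The normal equations give $G(\hat\theta-\theta)=Z_n$. Hence

$$\lambda_{\min}(G)\,|\hat\theta-\theta|\le|Z_n|\le\|G\|\,|\hat\theta-\theta|\le\Lambda_n|\hat\theta-\theta|. \tag{1}$$

Given $x_t$ and the past, $\xi_t$ is standard Gaussian. Thus the *noise sum* $Z_t$ is a martingale under every strategy. A strategy that knows $\theta$ observes $Z_t$ and chooses its steps from the pool without replacement.

### 3.2 Idea of the Construction

Queries parallel to $Z_t$ make it behave like a one-dimensional random walk, which tends to return to zero. After a return, the remaining budget must still be spent. Instances of small norm spend it while adding little noise. That noise can be cancelled in a second, shorter phase, and so on.

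Shorter phases can inspect more instances per query, so their failure probabilities are summable. A strategy that makes $|Z_n|/\sqrt n$ a small constant can therefore be extended to one that makes $|Z_n|$ as small as the smallest instance in the pool. This excludes intermediate rates and produces the threshold.

### 3.3 Additional Notation

$Q$ is the standard Gaussian tail function, and $\mathbb E[V;E]$ means $\mathbb E[V\mathbf 1_E]$. Positive constants $c,C$ depend only on the law of $X$ and may change between lines. Subscripts show further dependence. Constants in $\Theta(\cdot)$ may depend on all fixed parameters.

## 4 Theoretical Analysis

### 4.1 Definition of Key Concepts

**Definition 4.1 (Critical curve).** For $R\in(0,1)$, let

$$\epsilon^*(R):=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\mathcal S}\ \mathbb P\big[|Z_n|>\delta\sqrt n\big],$$

where $\mathcal S$ ranges over strategies with $n$ labels and pool size $\lceil n/R\rceil$.

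A strategy may ignore instances, so $\epsilon^*$ is nondecreasing. We write $\epsilon^*(R-)$ and $\epsilon^*(R+)$ for its one-sided limits. They agree at all but countably many $R$.

**Definition 4.2 (Cancellation exponent).** Let $\psi(a):=\mathbb E\ln|1+a\xi|$ and $\gamma:=-\inf_{a\ge0}\psi(a)$.

Numerically, $\gamma\approx0.245$. The proofs use only $0<\gamma<\infty$ (Lemma A.1).

### 4.2 Lower Bounds

The first bound needs neither assumption. See Appendix C.1 for the proof.

**Theorem 4.3 (Arcsine bound).** Fix any $k$ instances in $\mathbb R^p$, not all zero. Let $A$ and $B$ be the sums of the $n$ smallest and the $n$ largest squared norms. Any strategy that achieves $(d,\epsilon)$ on this pool satisfies

$$\epsilon\ \ge\ \sup_{h>0}\left\{\frac2\pi\arcsin\sqrt{\frac{A}{(1+h)B}}-\sqrt{\frac{Bd}{h}}\right\}. \tag{2}$$

The bound is asymptotically tight. For each $\alpha\in(0,1)$, there are pools with $B\to\infty$ and $A/B\to\alpha$ on which the optimal $\epsilon$ tends to $\frac2\pi\arcsin\sqrt\alpha$ whenever $B^{-2}\ll d\ll B^{-1}$.

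**Interpretation.** The total variance $\Lambda_n$ must lie in $[A,B]$. The bound says that no strategy does better than stopping a one-dimensional Brownian motion at a zero in that interval.

The next theorem limits the accuracy of the cancellation. See Appendix C.2 for the proof.

**Theorem 4.4.** Assume (I) and (II), and fix $\epsilon\in(0,1)$. For all $1\le n\le k$, a strategy that achieves $(d,\epsilon)$ in $r$ rounds satisfies

$$d\ge c_\epsilon\,n^{-2}k^{-2/p}, \tag{3}$$

$$d\ge n^{-1}\exp\big(-2\gamma r-C_\epsilon\sqrt r\big). \tag{4}$$

Under (I) alone, $d\ge c_\epsilon k^{-2-2/p}$.

By (4), any polynomial improvement over $1/n$ requires $\Omega(\log n)$ rounds.

### 4.3 Optimal Generalization Error

We first fix the rate, as the source does. See Appendix C.3 for the proof.

**Theorem 4.5 (Sharp threshold).** Assume (I), and fix $R,\epsilon\in(0,1)$. As $k\to\infty$ with $n/k\to R$,

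$$D(k,n,\epsilon)=\begin{cases}\Theta(k^{-1})&\text{if }\epsilon<\epsilon^*(R-),\\[2pt] \Theta(k^{-2-2/p})&\text{if }\epsilon>\epsilon^*(R+).\end{cases}$$

Moreover, $0<\epsilon^*(R)<1$. If $q$ is the quantile function of $|X|^2$, then

$$\frac2\pi\arcsin\sqrt{\frac{\int_0^Rq(u)\,du}{\int_{1-R}^1q(u)\,du}}\ \le\ \epsilon^*(R)\ \le\ CR^{1/p}. \tag{5}$$

If (II) also holds, then $\epsilon^*(R)\ge cR^{1/p}$.

**Interpretation.** Both phases occur at every rate. Both also occur at every $\epsilon$, because (5) shows that $\epsilon^*$ tends to $0$ and $1$ at the two ends of $(0,1)$. In particular, the optimal error is not monotone in $n$: being required to label most of the pool makes it polynomially worse.

Both phases lie inside the $O(\log k/k)$ remainder of the source's error bound. A refinement of that bound can reach order $1/k$ below the critical curve, but only order $k^{-2-2/p}$ above it.

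Next we allow larger pools. See Appendix C.4 for the proof.

**Theorem 4.6.** Assume (I) and (II). There is a constant $C_1$, depending only on the law of $X$, with the following property. For fixed $\epsilon,\zeta\in(0,1)$, as $n\to\infty$ and uniformly in $k$,

$$D(k,n,\epsilon)=\begin{cases}\Theta(n^{-2}k^{-2/p})&\text{if }C_1\epsilon^{-p}n\le k\le e^{(1-\zeta)p\gamma n},\\[2pt] e^{-2\gamma n+o(n)}&\text{if }k\ge e^{p\gamma n}.\end{cases}$$

### 4.4 Optimal Label Complexity

These results give the trade-off between pool size and labels. See Appendix C.5 for the proof.

**Corollary 4.7.** Assume (I) and (II). Fix $\epsilon\in(0,1)$ and $\alpha>0$, and let $d\to0$ with $k=\lceil d^{-\alpha}\rceil$. Then

$$n^*(k,d,\epsilon)=\begin{cases}\infty&\text{if }\alpha<\frac p{2p+2},\\[2pt] \Theta\big(d^{-1/2+\alpha/p}\big)&\text{if }\frac p{2p+2}<\alpha<\frac p2,\\[2pt] (1+o(1))\dfrac{\ln(1/d)}{2\gamma}&\text{if }\alpha\ge\frac p2.\end{cases}$$

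**Comparison with Minimax Label Complexity.** A single strategy that must work for every $\theta$ needs $\Omega(1/d)$ labels, by the usual Bayesian argument. Under the prior $N(0,I)$, the posterior is Gaussian with precision $I+G\preceq(1+Cn)I$. Any ball of radius $\sqrt d$ therefore has posterior mass at most $\sqrt{d(1+Cn)}$.

Fixing the task before optimizing the strategy thus reduces the label complexity exponentially. No refinement of a lower bound on $n^*$ can recover the order $1/d$.

## 5 Related Work

The quantities we study come from Sugiyama and Uchida (2026a,b), who build on Kostina and Verdú (2016). Our proofs use their operational definitions and none of their bounds. Work on active regression with an unknown target improves constants and dimension dependence within the $1/n$ rate (Sabato and Munos, 2014; Chaudhuri et al., 2015; Chen and Price, 2019).

The closest statistical work is super-teaching, in which a teacher who knows the target selects from a fully observed sample (Ma et al., 2018; Barak-Pelleg and Berend, 2026). Hanneke et al. (2025) and Inane et al. (2026) also study the best subset of labeled data for a given learner. See also Borodow (2026) on the value of labels in selection for least squares. Our strategies know the target but never see a label that they do not use.

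The closest probabilistic work is Gurel-Gurevich, Peres and Zeitouni (2014). We borrow their idea of moving fast until a return to zero and slowly afterwards, over geometrically shrinking intervals. Their variances are bounded below, and their success probability decays polynomially. Alexander (2013) and Armstrong and Zeitouni (2016) study related control problems. Here a finite stock of steps gives a success probability strictly between zero and one.

Variance control also underlies timid/bold feedback coding (Wagner et al., 2020). The exponent $\gamma$ is an instance of the control capacity of Ranade and Sahai (2019), and we use their proportional control in Lemma B.2.

## 6 Conclusion and Future Work

We determined the strongest lower bounds, in order of magnitude, that the fixed-learner formulation of pool-based AL admits for least squares. They exhibit a sharp threshold in rate and excess distortion probability. With a polynomial pool, they can be only logarithmic in $1/d$. Our strategies use $\theta$, so they limit what can be proved and are not practical AL methods.

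**Future Work:** We have not found $\epsilon^*$ in closed form or proved that it is continuous, and we do not treat points on the critical curve. Our constructions use instances near the origin, which excludes models with an intercept. Other learners and other noise laws also remain open.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** We have $\sup_{a\ge0}\mathrm{Var}(\ln|1+a\xi|)<\infty$ and $1/12\le\gamma<\infty$.

*Proof.* For $a\le1$, the variable $1+a\xi$ has second moment at most $2$, and its density on $[-\frac12,\frac12]$ is bounded uniformly in $a$. Hence $\mathbb E\ln^2|1+a\xi|\le C$. For $a>1$, the same reasoning applies to $1/a+\xi$, and $\ln|1+a\xi|=\ln a+\ln|1/a+\xi|$. This bounds the variance and shows that $\psi$ is bounded below.

By symmetry, $\psi(a)=\frac12\mathbb E\ln|1-a^2\xi^2|$. For $y\ge0$ we have $\ln|1-y|\le-y+y^2/2$; when $y>1$, this follows from $\ln(y-1)\le y-2$. Thus $\psi(a)\le-a^2/2+3a^4/4$, which equals $-1/12$ at $a^2=1/3$. ∎

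**Lemma A.2 (Crossing zero).** Let $z_i=z_0+g(\xi_1+\dots+\xi_i)$, with $z_0\ge0$ and $g>0$. Let $\tau=\min\{i\ge0:z_i\le0\}$. For $t\ge1$,

$$\mathbb E[|z_\tau|;\tau\le t]\le g,\qquad \mathbb P[\tau>t]\le\frac{3(z_0/g+1)}{\sqrt t}.$$

*Proof.* For $y\ge0$, the density of $\xi-y$ given $\xi\ge y$ is proportional to $e^{-yu}e^{-u^2/2}$ on $u\ge0$. Its mean is therefore at most $\mathbb E|\xi|<1$. Conditioning on the position before the crossing proves the first bound.

Optional stopping now gives $\mathbb E[z_t^+;\tau>t]\le z_0+g$. Both $z_t^+$ and $\mathbf 1_{\tau>t}$ are nondecreasing functions of the independent $\xi_i$. Harris's inequality says that such functions are nonnegatively correlated. Therefore

$$z_0+g\ge\mathbb E[z_t^+]\,\mathbb P[\tau>t]\ge g\sqrt{t/(2\pi)}\;\mathbb P[\tau>t].\qquad∎$$

Call an instance *fresh* if the strategy has not yet inspected it. Given the past, fresh instances are i.i.d. copies of $X$. A *passive query* labels one fresh instance. To *aim at $v$ with $M$ candidates* means to inspect $M$ fresh instances, query the one nearest to $v$, and never use the others.

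**Lemma A.3 (Aiming).** Assume (I). Suppose $t$ successive queries aim at adaptively chosen targets $v_i$ in the unit ball, each with $M\ge1$ candidates. Conditionally on the history before these queries, $\Delta=\sum_{i\le t}(x_i-v_i)\xi_i$ satisfies $\mathbb E|\Delta|^2\le CtM^{-2/p}$.

*Proof.* Let $|v|\le1$ and $u\le2$. The ball with center $(1-u/2)v$ and radius $u/2$ lies in the unit ball and within distance $u$ of $v$. Hence $\mathbb P[|X-v|\le u]\ge cu^p$. The nearest candidate $x$ therefore satisfies

$$\mathbb E|x-v|^2\le\int_0^22ue^{-cMu^p}du+e^{-c(M-1)}\,\mathbb E|X-v|^2\le CM^{-2/p}.$$

The summands of $\Delta$ are martingale differences, so their second moments add. ∎

## Appendix B. Construction of Selection Strategies

This appendix assumes only (I).

### B.1 Cancellation over Shrinking Phases

**Lemma B.1.** For each $\eta>0$, there are $K_\eta$ and $\ell_\eta$ with the following property. Let $\ell\ge\ell_\eta$, $M\ge12\ell$ and $\kappa=(\ell/M)^{1/p}$. Starting from noise sum $s$, a strategy can use exactly $\ell$ labels and at most $M$ fresh instances to reach a noise sum $Z$ with

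$$\mathbb P\big[|Z|>K_\eta M^{-1/p}\big]\le C\left(\frac{|s|}{\sqrt\ell}+\frac{|s|}{\kappa\ell}+\kappa\right)+\eta. \tag{6}$$

*Proof.* **One phase.** A phase has a length $t$, a step $g\in(0,1]$, and $M'$ candidates per query. Write its initial noise sum as $z_0u$, with $z_0\ge0$ and $|u|=1$.

Aim at $gu$ and update $z_i=z_{i-1}+g\xi_i$ until $z_i\le0$. Then freeze $z_i$ and aim at $0$ for the rest of the phase. The phase *succeeds* if the crossing occurs. Its final noise sum is $Z'=z_{\tau\wedge t}u+\Delta$. By Lemmas A.2 and A.3, conditionally on the past,

$$\mathbb P[\text{failure}]\le\frac{3(z_0/g+1)}{\sqrt t},\qquad \mathbb E[|Z'|;\text{success}]\le g+C\sqrt t\,(M')^{-1/p}. \tag{7}$$

**Schedule.** Fix an integer $t_*\ge1$, to be chosen in terms of $\eta$, and put $\ell_\eta=2t_*$. Let $J$ be the largest integer with $\ell2^{-J}\ge t_*$. Set $t_j=\lfloor\ell2^{-j}\rfloor$ for $2\le j\le J$, and $t_1=\ell-\sum_{j\ge2}t_j$. Then $\ell2^{-j-1}\le t_j\le\ell2^{1-j}$ for all $j$. Define

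$$w_j=2^{-j/2}+2^{-(J-j)/2},\qquad M_j=\Big\lfloor\frac{w_jM}{6t_j}\Big\rfloor,\qquad \kappa_j=\kappa\,(2^jw_j)^{-1/p},\qquad \rho_j=\kappa_j\sqrt{t_j}.$$

Phase $j$ has length $t_j$, step $g_j=\min(1,\rho_j)$, and $M_j$ candidates per query.

Since $\sum_jw_j<6$, at most $M$ instances are used. Also $w_jM/(6t_j)\ge2^jw_jM/(12\ell)\ge1$, so $M_j\ge1$ and $M_j^{-1/p}\le C\kappa_j$. Consecutive $w_j$ and consecutive $t_j$ have bounded ratios, so $\rho_{j-1}\le C\rho_j$.

**Failure probability.** Let $Z^{(j)}$ be the noise sum after phase $j$. By (7),

$$\mathbb E\big[|Z^{(j)}|;\text{phase }j\text{ succeeds}\big]\le C\rho_j. \tag{8}$$

For $j\ge2$, (7) and (8) give

$$\mathbb P[\text{phase }j-1\text{ succeeds and phase }j\text{ fails}]\le\frac{3(C\rho_{j-1}/g_j+1)}{\sqrt{t_j}}\le C\big(\kappa_j+t_j^{-1/2}\big).$$

Since $\rho_1\ge c\kappa\sqrt\ell$, phase 1 fails with probability at most $C\big(|s|/\sqrt\ell+|s|/(\kappa\ell)+t_1^{-1/2}\big)$.

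We have $\kappa_j\le\kappa2^{-j/(2p)}$ and $t_j\ge t_*2^{J-j-1}$. Hence $\sum_j\kappa_j\le C\kappa$ and $\sum_jt_j^{-1/2}\le Ct_*^{-1/2}$. Choose $t_*$ so that the terms $t_j^{-1/2}$ contribute at most $\eta/2$ in total.

**Final accuracy.** Since $w_J\ge1$ and $\ell2^{-J}<2t_*$, we have $\rho_J\le2\sqrt{t_*}\,(2t_*/M)^{1/p}$. By (8) and Markov's inequality, for large $K_\eta$ the probability that phase $J$ succeeds but $|Z^{(J)}|>K_\eta M^{-1/p}$ is at most $\eta/2$. Adding these bounds proves (6). ∎

We will use the following consequence.

**(★)** For all $\mu,\eta>0$, there are $\lambda\in(0,\frac14)$, $\delta>0$ and $K$ such that the following holds for large $n$. From any noise sum of norm at most $3\delta\sqrt n$, a strategy with $\lceil\lambda n\rceil$ labels and $\lfloor\mu n\rfloor$ fresh instances reaches $|Z|\le Kn^{-1/p}$ with probability at least $1-\eta$.

To see this, apply (6) with $\eta/2$. The other terms are at most $C\big(3\delta/\sqrt\lambda+(\lambda/\mu)^{1/p}\big)+o(1)$. Choose $\lambda$ small, and then $\delta$ small.

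### B.2 A Strategy for Large Pools

**Lemma B.2.** Fix $\zeta,\eta\in(0,1)$. There are $K$ and $c'>0$ such that, for large $n$ and all $8n\le k\le e^{(1-\zeta)p\gamma n}$, some strategy satisfies

$$\mathbb P\big[|Z_n|>Kk^{-1/p}\ \text{ or }\ \lambda_{\min}(G)<c'n\big]\le C_\zeta(n/k)^{1/p}+5\eta .$$

*Proof.* Choose $a>0$ with $-(1-3\zeta/4)\psi(a)>(1-\zeta)\gamma$. For i.i.d. standard Gaussians, the products $\Pi_t=\prod_{i\le t}|1+a\xi_i|$ satisfy $t^{-1}\ln\Pi_t\to\psi(a)<0$ almost surely. Hence there is $\Gamma\ge1$ with $\mathbb P[\sup_t\Pi_t>\Gamma]\le\eta$.

Set $z_*=1/((1+a)\Gamma)$, $g=\eta z_*$, $\ell=\lfloor\zeta n/4\rfloor$ and $n_1=\lceil\beta n\rceil$, where $\beta\in(0,\zeta/8]$ is chosen below. The strategy has four stages.

1. Make $n_1$ passive queries, and write the noise sum as $z_0u$ with $z_0\ge0$ and $|u|=1$.
2. Run one phase of length $\ell$ and step $g$. Let $z$ be the final value of its scalar walk.
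3. Make $n_3=n-n_1-2\ell$ further queries. If $a|z|\le1$, aim at $azu$ and replace $z$ by $z(1+a\xi)$, where $\xi$ is the new noise. Otherwise aim at $0$ and keep $z$.
4. Apply Lemma B.1 with $\ell$ labels and $M=\lfloor k/2\rfloor\ge12\ell$.

Stages 2 and 3 use $\lfloor k/(4n)\rfloor$ candidates per query, so at most $k$ instances are used in total. By the law of large numbers, stage 1 ensures $\lambda_{\min}(G)\ge c\beta n$ with probability $1-o(1)$.

By (7), stage 2 fails with probability at most $3\big(\sqrt{n_1\mathbb E|X|^2}/g+1\big)/\sqrt\ell$. This is at most $\eta$ for small $\beta$ and large $n$. By Lemma A.2, the probability that stage 2 succeeds with $|z|>z_*$ is at most $\eta$.

If stage 3 starts with $|z|\le z_*$ and its products satisfy $\sup_t\Pi_t\le\Gamma$, then $a|z|\le1$ throughout that stage. Also $n_3\ge(1-3\zeta/4)n$ for large $n$. Hence, on an event $E$ of probability at least $1-3\eta-o(1)$, stage 3 ends with

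$$|z|\le\Pi_{n_3}\le e^{-(1-\zeta)\gamma n}\le k^{-1/p}.$$

The noise sum at this point is $s=zu+\Delta$, where $\Delta$ is the aiming error of stages 2 and 3. Lemma A.3 gives $\mathbb E[|s|;E]\le C\sqrt n\,(n/k)^{1/p}$.

In stage 4, $c_\zeta(n/k)^{1/p}\le\kappa\le(n/k)^{1/p}$. Averaging (6) over $E$ bounds the remaining failure probability by $C_\zeta\big((n/k)^{1/p}+n^{-1/2}\big)+\eta$. All $o(1)$ terms are uniform in $k$, so the lemma follows. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.3

For $z\in\mathbb R^p$, let $f(z,u)=u^{-1/2}e^{-|z|^2/(2u)}$ if $u>0$, and $f(z,u)=0$ otherwise. We claim that for all $x\in\mathbb R^p$,

$$\mathbb E f(z+x\xi,\,u-|x|^2)\le f(z,u). \tag{9}$$

This is clear if $x=0$ or $u\le|x|^2$. Otherwise, split $z$ into components parallel and perpendicular to $x$. By one-dimensional Gaussian convolution, the left side equals

$$u^{-1/2}\exp\left(-\frac{|z_\parallel|^2}{2u}-\frac{|z_\perp|^2}{2(u-|x|^2)}\right)\le f(z,u).$$

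Put $\bar B=(1+h)B$. By (9) and Tonelli's theorem,

$$F_t=\int_A^{\bar B}\frac{f(Z_t,\,y-\Lambda_t)}{\pi\sqrt{\bar B-y}}\,dy$$

is a nonnegative supermartingale under every strategy. Its initial value is

$$F_0=\int_A^{\bar B}\frac{dy}{\pi\sqrt{y(\bar B-y)}}=1-\frac2\pi\arcsin\sqrt{A/\bar B}.$$

At time $n$ we have $A\le\Lambda_n\le B$. Put $v=\bar B-\Lambda_n\ge hB$ and substitute $y=\Lambda_n+v\sin^2\phi$. This gives

$$F_n=\frac2\pi\int_0^{\pi/2}\exp\left(-\frac{|Z_n|^2}{2v\sin^2\phi}\right)d\phi=2Q\big(|Z_n|/\sqrt v\big),$$

where the second equality is the formula of Craig (1991).

Since $2Q(y)\ge1-y$ for $y\ge0$, we have $F_n\ge\mathbf 1_{|Z_n|\le s}-s/\sqrt{hB}$ for every $s\ge0$. The inequality $\mathbb EF_n\le F_0$ then yields

$$\mathbb P[|Z_n|>s]\ge\frac2\pi\arcsin\sqrt{\frac A{(1+h)B}}-\frac s{\sqrt{hB}}. \tag{10}$$

Taking $s=B\sqrt d$ and using (1) proves (2).

For tightness, let $p=1$, let $n=B$ be an integer, and let $A=\lfloor\alpha B\rfloor$. The pool has $B$ ones and $B-A$ zeros. Query $A$ ones, and continue querying ones until $Z_t$ changes sign or the budget ends. Spend any remaining budget on zeros.

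By Donsker's theorem, the probability of no sign change tends to the probability that Brownian motion has no zero in $[\alpha,1]$. By Lévy's arcsine law, this is $\frac2\pi\arcsin\sqrt\alpha$. Lemma A.2 gives $\mathbb E[|Z_n|;\text{sign change}]\le1$, and $|\hat\theta-\theta|\le|Z_n|/A$. The probability of a sign change with excess distortion is therefore at most $1/(A\sqrt d)\to0$. The matching lower bound is (2) with $h=\sqrt{Bd}\to0$. ∎

### C.2 Proof of Theorem 4.4

Let $\eta=(1-\epsilon)/4$. We use the fact that a real Gaussian of variance $\sigma^2>0$ lies in $[-y\sigma,y\sigma]$ with probability at most $y$, whatever its mean.

**Bound (3).** Projecting the last step onto $x_n$ gives $\mathbb P[|Z_n|\le\eta|x_n|]\le\eta$. Since the density of $X$ is bounded, $\min_i|X_i|\ge c_\epsilon k^{-1/p}$ with probability at least $1-\eta$.

Under (II), $\Lambda_n\le Cn$. Under (I) alone, $\Lambda_n\le\sum_{i\le k}|X_i|^2\le Ck/\eta$ with probability at least $1-\eta$. Since $1-3\eta>\epsilon$, inequality (1) proves (3) and the last assertion of the theorem.

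**Bound (4).** Let $G_j$ be the Gram matrix of batch $j$, let $\sigma_j^2=\|G_j\|$, and let $Z^{(j)}$ be the noise sum after that batch. Given the past, the increment is $N(0,G_j)$, so $Z^{(j)}\ne0$ almost surely. Projecting onto a top eigenvector of $G_j$ shows that, with probability at least $1-\eta$,

$$|Z^{(j)}|\ge\eta\sigma_j/r\quad\text{for all }j\le r. \tag{11}$$

For $j\ge2$, projecting onto $Z^{(j-1)}$ gives $|Z^{(j)}|\ge|Z^{(j-1)}|\,|1+\chi_j|$. Here $\chi_j$ is conditionally $N(0,a_j^2)$ for some predictable $a_j\ge0$.

By Lemma A.1, the variables $\ln|1+\chi_j|-\psi(a_j)$ are martingale differences with bounded variance. Kolmogorov's maximal inequality and $\psi\ge-\gamma$ show that, with probability at least $1-\eta$,

$$|Z_n|\ge|Z^{(j)}|\,e^{-\gamma r-C\sqrt{r/\eta}}\quad\text{for all }j\le r. \tag{12}$$

Let $\sigma=\max_j\sigma_j\le C\sqrt n$, so that $\|G\|\le r\sigma^2$. Apply (11) and (12) at a maximizing index, and then apply (1). With probability at least $1-2\eta>\epsilon$,

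$$|\hat\theta-\theta|\ge\frac{\eta}{r^2\sigma}\,e^{-\gamma r-C\sqrt{r/\eta}}\ge n^{-1/2}e^{-\gamma r-C_\epsilon\sqrt r}.\qquad∎$$

### C.3 Proof of Theorem 4.5

**Bounds on the curve.** With $k=\lceil n/R\rceil$, the empirical quantile function of the $|X_i|^2$ converges to $q$ in $L^1$ almost surely. Hence $A/k\to\int_0^Rq$ and $B/k\to\int_{1-R}^1q$. Apply (10) conditionally on the instances with $s=\delta\sqrt n$, and apply Fatou's lemma to the positive part of its right side. Letting $\delta\downarrow0$ and then $h\downarrow0$ proves the lower bound in (5).

The bounded density gives $q(u)\ge cu^{2/p}$, so $\epsilon^*(R)>0$. Under (II), $q$ is also bounded, so $\epsilon^*(R)\ge cR^{1/p}$.

Lemma B.2, with $\zeta=\frac12$ and arbitrarily small $\eta$, proves the upper bound in (5) for $R\le\frac18$. Enlarging $C$ covers the other rates.

To prove $\epsilon^*(R)<1$, apply (★) with $\mu=1/R-1$ and $\eta=\frac12$ after $n-\lceil\lambda n\rceil$ passive queries. By the central limit theorem, the starting condition of (★) holds with probability bounded away from zero. Hence so does $|Z_n|\le Kn^{-1/p}$.

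**Below the curve.** Choose $R'<R$ with $\epsilon^*(R')>\epsilon$, and put $\eta=(\epsilon^*(R')-\epsilon)/3$. Eventually $k\le\lceil n/R'\rceil$. By Definition 4.1, there is $\delta>0$ such that, for large $n$, every strategy has

$$\mathbb P\big[|Z_n|>\delta\sqrt n\big]\ge\epsilon+2\eta.$$

Also $\Lambda_n\le Ck/\eta$ with probability at least $1-\eta$. Thus (1) gives $D=\Omega(1/k)$. Passive queries give $D=O(1/k)$, by (1), Chebyshev's inequality and the law of large numbers.

**Above the curve.** The lower bound is in Theorem 4.4. For the upper bound, we take a good strategy for one fixed pool size, simulate it on the large pool, and finish with (★).

Let $P_j$ be the empirical measure of $j$ independent instances, and let $\mathcal W_2$ be the quadratic Wasserstein distance. Weak convergence together with convergence of second moments implies $\mathcal W_2$ convergence (Villani, 2009, Theorem 6.9). Hence $\mathcal W_2(P_j,P_X)\to0$ almost surely. The squares are dominated by the uniformly integrable variables $\frac2j\sum_{i\le j}|X_i|^2+2\mathbb E|X|^2$. Therefore

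$$\omega(j):=\sup_{i\ge j}\mathbb E\,\mathcal W_2^2(P_i,P_X)\to0.$$

*Parameters.* Choose $R_0>R$ with $\epsilon^*(R_0)<\epsilon$. Put

$$\eta=\tfrac15\big(\epsilon-\epsilon^*(R_0)\big),\qquad \mu=\tfrac14\big(1/R-1/R_0\big),$$

and take $\lambda,\delta,K$ from (★). Choose $0<\beta<\min(\mu,\frac14)$ with $2\beta\,\mathbb E|X|^2\le\eta\delta^2$.

By Definition 4.1, there are arbitrarily large $n_0$ for which some strategy $\mathcal S_0$, on a pool of size $k_0=\lceil n_0/R_0\rceil$, satisfies

$$\mathbb P\big[|Z_{n_0}|>\delta\sqrt{n_0}\big]\le\epsilon^*(R_0)+\eta. \tag{13}$$

Fix one such $n_0$ with $n_0\ge1/\mu$ and $8\omega(k_0)/R_0\le\eta\delta^2$. For large $n$, set

$$\ell=\lceil\lambda n\rceil,\qquad L=\big\lfloor(n-\ell-\beta n)/n_0\big\rfloor,\qquad n_1=n-\ell-Ln_0\in[\beta n,\ \beta n+n_0).$$

*Stage 1.* Make $n_1$ passive queries. Their noise sum has norm at most $\delta\sqrt n$ with probability at least $1-\eta$. They also ensure $\lambda_{\min}(G)\ge c\beta n$ with probability $1-o(1)$.

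*Stage 2.* Privately draw a virtual i.i.d. pool $x'_1,\dots,x'_{k_0}$. Divide $Lk_0$ fresh instances into groups $I_1,\dots,I_{k_0}$ of size $L$ so as to minimize the cost $\sum_i\sum_{j\in I_i}|X_j-x_i'|^2$.

By Birkhoff's theorem, an optimal coupling of two uniform lists of equal length can be taken to be a permutation. Repeating each virtual point $L$ times shows that the minimum cost is $Lk_0$ times the squared $\mathcal W_2$ distance between the two empirical measures. Since $Lk_0\le2n/R_0$, the expected cost is at most $4Lk_0\,\omega(k_0)\le\eta\delta^2n$.

Run $\mathcal S_0$ on the virtual pool. When it requests $x_i'$, query every instance in $I_i$ and return the label $\langle\theta,x_i'\rangle+L^{-1/2}\sum_{j\in I_i}\xi_j$, where $\xi_j$ here denotes the noise of $X_j$. Given both pools, the virtual noises are i.i.d. standard Gaussian. So the virtual noise sum $Z'$ obeys (13).

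The real noise sum of this stage is $\sqrt L\,Z'+\Delta$, where

$$\Delta=\sum_{i\text{ requested}}\ \sum_{j\in I_i}(X_j-x_i')\,\xi_j .$$

In query order, these terms are martingale differences. Hence $\mathbb E|\Delta|^2$ is at most the expected cost, and $\mathbb P[|\Delta|>\delta\sqrt n]\le\eta$.

*Stage 3.* Since $Ln_0\le n$, the total noise sum now has norm at most $3\delta\sqrt n$, except with probability $\epsilon^*(R_0)+3\eta$. Apply (★).

The strategy uses exactly $n$ labels. It uses at most

$$n_1+Lk_0+\mu n\le n/R_0+3\mu n+n_0$$

instances. This is at most $k$ for large $n$, because $k/n\to1/R_0+4\mu$.

Except with probability $\epsilon^*(R_0)+4\eta+o(1)<\epsilon$, we have $|Z_n|\le Kn^{-1/p}$ and $\lambda_{\min}(G)\ge c\beta n$. By (1), $D=O(k^{-2-2/p})$. ∎

### C.4 Proof of Theorem 4.6

The lower bounds are (3), and (4) with $r=n$.

For the first upper bound, use Lemma B.2 with $\eta=\epsilon/10$, followed by (1). If $k\le n^2$, apply the lemma with $\zeta$ replaced by $\frac12$. Its term $C_{1/2}(n/k)^{1/p}$ is at most $\epsilon/2$ when $C_1=\max\{8,(2C_{1/2})^p\}$. If $k>n^2$, apply it with the given $\zeta$, and note that $C_\zeta(n/k)^{1/p}\to0$.

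For the second upper bound, use only $\lfloor e^{(1-\zeta')p\gamma n}\rfloor$ instances and apply the first bound. Here $\zeta'>0$ can be arbitrarily small. ∎

### C.5 Proof of Corollary 4.7

By (3), every feasible $n$ satisfies $c_\epsilon d^{-1/2}k^{-1/p}\le n\le k$. For small $d$, this is impossible if $\alpha<p/(2p+2)$. It also gives the lower bound in the second case.

In the second case, take $n=\lceil Kd^{-1/2}k^{-1/p}\rceil$ with $K$ a large constant. Then $n$ grows polynomially in $1/d$ and $n/k\to0$. By Theorem 4.6, $D(k,n,\epsilon)<d$.

In the third case, (4) with $r=n$ gives $n^*\ge(1-o(1))\ln(1/d)/(2\gamma)$. For the upper bound, use $k'=\lceil d^{-p/2}\rceil\le k$ instances and

$$n=\left\lceil\frac{\ln k'}{(1-\zeta)p\gamma}\right\rceil=(1+o(1))\frac{\ln(1/d)}{2(1-\zeta)\gamma}$$

labels. Theorem 4.6 gives $D(k',n,\epsilon)=O(d/n^2)$, which is less than $d$ for small $d$. Letting $\zeta\downarrow0$ completes the proof. ∎
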